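\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\X}{\mathbf X}
\newcommand{\cN}{\mathcal N}

\title{Beyond $n$-consistency in two-phase media:\\
a series test for the attainable rates and its sharp constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The threshold of oscillating Brownian motion can be estimated at rate $n$ from $n$ equidistant observations on $[0,1]$, provided it is crossed. We determine how far this rate can be raised by rearranging the two values $\alpha<\beta$ of the diffusion coefficient. Let $r_n\ge1$ be nondecreasing. If $\sum n^{-2}\log r_n<\infty$, a known rearrangement within an arbitrarily short interval allows estimation at rate $r_n$, on the event that the local time at the threshold is positive. If the series diverges, every estimator misses this rate at almost every parameter, in every driftless scalar diffusion model with coefficient between $\alpha$ and $\beta$. The lower bound comes from an inequality that couples all sample sizes. Its asymptotically sharp constant is the logarithm of Specht's ratio of $\beta^2/\alpha^2$. For interfaces of Minkowski dimension $d<1$ that satisfy a two-sided scaling condition, the MLE attains the optimal rate $n^{1/(1-d)}$ when the local time is positive on the interface.
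\end{abstract}

\section{Introduction}

Consider a process $X=(X_t)_{t\in[0,1]}$ with
\begin{equation}\label{eq:sde}
dX_t=\sigma_\rho(X_t)\,dW_t,\qquad X_0=x_0\in\R,
\end{equation}
where $W$ is a Brownian motion. The parameter $\rho\in[0,1]$ is to be estimated from
\[
\X_n=(X_{1/n},X_{2/n},\dots,X_1).
\]
Fix $0<\alpha<\beta$. A \emph{medium} is a Borel function $\sigma:\R\to[\alpha,\beta]$, and it is \emph{two-phase} if it takes no values other than $\alpha$ and $\beta$. A \emph{model} is a family $(\sigma_\rho)_{\rho\in[0,1]}$ of media, jointly Borel in $(\rho,x)$ and known to the statistician. The \emph{translation model} of $\sigma$ is $\sigma_\rho=\sigma(\cdot-\rho)$. In every model, \eqref{eq:sde} has a weak solution which is unique in law and is a time change of Brownian motion \citep[Section~5.5]{KS}. We write $\P_\rho$ for its law and $L_t^y(X)$ for its local time.

The medium $\alpha\1_{(-\infty,0)}+\beta\1_{[0,\infty)}$ gives the oscillating Brownian motion of \citet{KW}. For a known threshold, \citet{LP} estimate $\alpha$ and $\beta$. For an unknown threshold, \citet{BR} prove that the maximum likelihood estimator (MLE) is $n$-consistent on $\{L_1^\rho(X)>0\}$ and has a Poisson-type limit. \citet{BHR} allow unknown $\alpha,\beta$ and growing time horizons, for which they also prove minimax optimality of the corresponding rate. The precision $1/n$ is far below the size $n^{-1/2}$ of an increment. As \citet{BR} show, it is due to the jump of the transition density at the threshold.

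This mechanism does not need a single interface. In any medium, the transition density is $\sigma(y)^{-2}$ times a function that varies on the scale of an increment. Each observation is therefore a noisy reading of the medium at one point, however fine the medium is. We ask which rates can be obtained in this way, with the same two values $\alpha,\beta$ and the same observation times.

For independent observations, polynomial rates caused by isolated singularities of a density are classical \citep{IH}, and \citet{BM} study maximal rates in a given model through its Hellinger distance. \citet{CV} show that such two-point bounds can be far from attainable in location models. They use randomly perforated densities that depend on $n$, and these are the closest relatives of our media that we know of. We are not aware of a characterization of the rates that some fixed model allows, either for diffusions or for independent observations with bounded likelihood ratios. Our main result gives one for~\eqref{eq:sde}.

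\begin{thm}\label{thm:test}
Let $1\le r_1\le r_2\le\dots$.
\begin{itemize}
\item[(i)] Suppose that $\sum_n n^{-2}\log r_n<\infty$, and let $\lambda>0$. There is a two-phase medium $\sigma$ which equals $\alpha$ on $(-\infty,0)$ and $\beta$ on $[\lambda,\infty)$, has finitely many jumps outside any neighborhood of $0$, and whose translation model admits estimators $T_n=T_n(\X_n)$ with
\[
r_n(T_n-\rho)\,\1_{\{L_1^\rho(X)>0\}}\longrightarrow_{\P_\rho}0\qquad\text{for every }\rho\in[0,1].
\]
\item[(ii)] Suppose that $\sum_n n^{-2}\log r_n=\infty$. For every model and all estimators $T_n=T_n(\X_n)$, there is a subsequence along which $r_n|T_n-\rho|\to\infty$ holds $\P_\rho$-almost surely, for Lebesgue-almost every $\rho\in[0,1]$.
\end{itemize}
\end{thm}

Thus $\exp(n/(\log n)^{1+\epsilon})$ is attainable for every $\epsilon>0$, and $\exp(n/\log n)$ is not. The series test is the qualitative form of an inequality whose constant can be identified. Put
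\begin{equation}\label{eq:const}
h=\frac{\beta^2}{\alpha^2},\qquad
m_*=\frac{\log h}{\beta^2-\alpha^2},\qquad
C_*=\frac{\log h}{h-1}-1-\log\frac{\log h}{h-1}>0 .
\end{equation}
The number $e^{C_*}$ is the ratio of \citet{Specht}. Let $\cN$ be a finite or infinite set of sample sizes with least element $N$, and let $(r_n)_{n\in\cN}$ be nondecreasing with $r_N\ge1$. Define
\[
\Lambda=\sum_{n\in\cN}\frac1n\log\frac{r_n}{r_{n-}},
\]
where $r_{n-}$ is the value at the predecessor of $n$ in $\cN$, and $r_{N-}=1$. In words, each digit of $\rho$ is charged in inverse proportion to the first sample size at which it is required. For $\cN=\{N,N+1,\dots\}$, Tonelli's theorem gives
\begin{equation}\label{eq:abel}
\Lambda=\sum_{n\ge N}\frac{\log r_n}{n(n+1)}.
\end{equation}
Throughout, $K$ and $c$ are positive constants that depend only on $\alpha,\beta$ and may change between occurrences.

\begin{thm}\label{thm:sharp}
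Let $\cN$, $N$, $(r_n)$ and $\Lambda$ be as above.
\begin{itemize}
\item[(i)] If in some model there are estimators with $\int_0^1\P_\rho(r_n|T_n-\rho|\le1)\,d\rho\ge p>0$ for all $n\in\cN$, then
\[
p\,\Lambda\le C_*+KN^{-c}.
\]
\item[(ii)] For every $\eta>0$ there is $N_0=N_0(\alpha,\beta,\eta)$ with the following property. If $N\ge N_0$ and $\Lambda\le C_*-\eta$, then the translation model of some two-phase medium admits estimators with
\[
\P_\rho(r_n|T_n-\rho|\le1)\ge1-\eta\qquad\text{for all }n\in\cN,\ \rho\in[0,1].
\]
If $\cN$ is finite, the medium has finitely many jumps.
\end{itemize}
\end{thm}

The media in these theorems are built by a random construction, and the estimators are not the MLE. Our last result shows that the MLE already improves on the rate $n$ in explicit media. The \emph{interface} $F$ of $\sigma$ is the set of points having no neighborhood on which $\sigma$ is almost everywhere constant. Let $F^\delta$ be its closed $\delta$-neighborhood and $|\cdot|$ Lebesgue measure. Let $\ell_n$ be the log-likelihood function, formed with the transition density of Lemma~\ref{lem:kernel}.

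\begin{thm}\label{thm:mle}
Let $\sigma$ be a two-phase medium which has compact interface $F$ and is locally constant outside $F$. Suppose that for some $\gamma\in(0,1]$ and $A_0\ge1$,
\begin{equation}\label{eq:dim}
|F^\delta|\le A_0\delta^\gamma
\quad\text{and}\quad
|\{x:\sigma(x-\delta)\ne\sigma(x)\}|\ge\delta^\gamma/A_0,
\qquad 0<\delta\le1.
\end{equation}
In the translation model, the MLE over $[0,1]$ is $n^{1/\gamma}$-consistent on $\Omega_\rho=\{\min_{y\in F}L_1^{\rho+y}(X)>0\}$. More precisely, for every $\rho\in[0,1]$, in outer probability,
\begin{equation}\label{eq:mle}
\lim_{M\to\infty}\limsup_{n\to\infty}\P_\rho\Big(\sup_{\rho'\in[0,1]:\,|\rho'-\rho|\ge Mn^{-1/\gamma}}\ell_n(\rho')\ge\ell_n(\rho)-1,\ \Omega_\rho\Big)=0.
\end{equation}
Conversely, $\int_0^1\P_\rho(|T_n-\rho|\le\delta_n)\,d\rho\to0$ for all estimators $T_n$ and all $\delta_n=o(n^{-1/\gamma})$.
\end{thm}

Under \eqref{eq:dim}, the interface has Minkowski dimension $1-\gamma$. The case $F=\{0\}$ is Proposition~1.2 of \citet{BR} for a bounded parameter set. If $\sigma=\beta$ on the gaps of odd generation of the middle-thirds Cantor set and $\sigma=\alpha$ elsewhere, the exponent is $1/\gamma=\log3/\log(3/2)\approx2.71$, see Section~\ref{sec:mle}. We do not study limit distributions.

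\paragraph*{Statistical consequence}
Taking $\cN=\{n\}$ in Theorem~\ref{thm:sharp} answers the question for media tailored to the sample size. An error of at most $e^{-an}$ can be achieved with probability tending to one, uniformly in $\rho$, if $a<C_*$, and it cannot if $a>C_*$. For $\alpha=0.5$ and $\beta=0.7$, one has $C_*\approx0.056$. The stronger obstruction in Theorem~\ref{thm:test}(ii) arises because one medium has to serve all sample sizes. It is necessarily a statement about a subsequence. Indeed, if $\log r_n=o(n)$, then $\Lambda$ is arbitrarily small for a sufficiently sparse infinite set $\cN$, and Theorem~\ref{thm:sharp}(ii) applies to that set.

\paragraph*{Overview of the proof}
Theorems~\ref{thm:test} and~\ref{thm:sharp} rest on two propositions. The first says that, up to a small error, the information per observation decreases in $n$ and is at most $C_*$.

\begin{prop}\label{prop:info}
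In an arbitrary model, let $\rho$ be uniform on $[0,1]$, let $B$ be a Borel function of $\rho$ with finitely many values, and let $I_n(B)=I(\rho;\X_n\mid B)$ be the conditional mutual information. Then for all $n'\ge n\ge1$,
\[
\frac{I_n(B)}n\le C_*+Kn^{-c}
\qquad\text{and}\qquad
\frac{I_{n'}(B)}{n'}\le\frac{I_n(B)}n+Kn^{-c}.
\]
\end{prop}

For conditionally independent and identically distributed observations, the monotonicity is standard. Here the observations are strongly dependent, the grids are not nested, and the media have no regularity. We show that after $O(n^{1-c})$ bits about the medium and the path have been revealed, both samples carry nearly the same information as initial segments of one conditionally independent sequence. The inequality for $\Lambda$ then follows by telescoping. This last step is borrowed from the converse theorems for priority encoding transmission \citep{ABELS} and multilevel diversity coding \citep{YZ}.

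The second proposition provides the examples. A \emph{zone of mesh $\epsilon$} is a set of diameter at most $1/\epsilon$ that is a finite disjoint union of half-open intervals of length $\epsilon$, called its \emph{tiles}. A zone can be filled so that each observation in it improves the precision by a factor of about $e^{C_*}$.

\begin{prop}\label{prop:zones}
There is $\epsilon_0=\epsilon_0(\alpha,\beta)>0$ such that the following holds. Let $Z_1,Z_2,\dots$ be at most countably many disjoint zones whose meshes sum to at most $\epsilon_0$. Let a two-phase medium be prescribed outside their union. It has a two-phase extension $\sigma$ with at most two jumps inside each tile, such that $\sigma^{-2}$ has average $m_*$ on each tile and the translation model has the following property.

Let $Z$ be one of the zones and $\epsilon$ its mesh. Let $\nu$ be an integer with $2\le\nu\le\epsilon^{-1/6}$, let $t\in[1/(2\nu),1/\nu]$ and let $\delta\ge\epsilon$. There is a Borel function $\hat\theta(\theta_0)\in[0,1]$ of $\theta_0\in[0,1]$ and $X_t,X_{2t},\dots,X_{\nu t}$ such that for every $\rho\in[0,1]$, outside an event of $\P_\rho$-probability at most $K\nu^{-1/4}$, the inequality
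\begin{equation}\label{eq:enough}
\frac{C_*}{t}\int_0^{\nu t}\1_Z(X_s-\rho)\,ds\ \ge\ \log\frac\delta\epsilon+3\nu^{3/4}
\end{equation}
implies $|\hat\theta(\theta_0)-\rho|\le\epsilon$ simultaneously for all $\theta_0$ with $|\theta_0-\rho|\le\delta$.
\end{prop}

Its proof uses Shannon's random coding idea, with the translates of one medium as codewords. The extremal problem that defines $C_*$ is the one behind the capacity of the Poisson channel \citep{Kabanov,Davis}, normalized per observed point.

Section~\ref{sec:main} deduces Theorems~\ref{thm:test} and~\ref{thm:sharp} from the propositions. Section~\ref{sec:kernel} collects estimates that hold in every medium. The propositions are proved in Sections~\ref{sec:info} and~\ref{sec:zones}, and Theorem~\ref{thm:mle} in Section~\ref{sec:mle}.

\section{Proof of Theorems~\ref{thm:test} and~\ref{thm:sharp}}\label{sec:main}

\paragraph*{Preliminaries}
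Entropy $H$ and mutual information $I$ are taken with natural logarithms, see \citet{CT} for their basic properties. We write $m=\sigma^{-2}$ and $m_\rho=\sigma_\rho^{-2}$. As $X$ is a continuous martingale, its local time is jointly continuous and
\begin{equation}\label{eq:occ}
\int_0^T\1_A(X_s)\,ds=\int_A L_T^y(X)\,m_\rho(y)\,dy
\end{equation}
for all Borel sets $A$ \citep[Chapter~VI]{RY}.

Given $\kappa\in(0,1]$, call the nonempty sets among $\cN\cap[N(1+\kappa)^i,N(1+\kappa)^{i+1})$, $i\ge0$, \emph{blocks}. Let $\nu_j$ and $n_j$ be the least and the greatest element of the $j$-th block. Put $d_j=\log(r_{n_j}/r_{n_{j-1}})$, where $r_{n_0}=1$. Then, for each $a>0$ and a constant $K_a$,
\begin{equation}\label{eq:blocks}
\frac{\Lambda}{1+\kappa}\le\sum_j\frac{d_j}{n_j}\le\sum_j\frac{d_j}{\nu_j}\le(1+\kappa)\Lambda,
\qquad
\sum_j\nu_j^{-a}\le\frac{K_aN^{-a}}{\kappa}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
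Let $\rho$ be uniform on $[0,1)$. Put $u_j=\lceil\log_2r_{n_j}\rceil$ and $B_j=\lfloor2^{u_j}\rho\rfloor$, so that $B_0$ is constant. Given $B_{j-1}$, the variable $B_j$ is uniform on $2^{u_j-u_{j-1}}$ values. On the event $r_{n_j}|T_{n_j}-\rho|\le1$, it is one of at most five values determined by $T_{n_j}$. Conditioning on whether this event occurs, as in Fano's inequality, gives
\[
H(B_j\mid\X_{n_j},B_{j-1})\le\log2+\log5+(1-p)(u_j-u_{j-1})\log2 .
\]
Since $(u_j-u_{j-1})\log2\ge d_j-\log2$, the chain rule yields
\[
I_{n_j}(B_{j-1})-I_{n_j}(B_j)=I(B_j;\X_{n_j}\mid B_{j-1})\ge p\,d_j-\log20 .
\]
Put $a_j=I_{n_j}(B_{j-1})/n_j\ge0$, and $a_{j+1}=0$ if the $j$-th block is the last one. By Proposition~\ref{prop:info}, $I_{n_j}(B_j)/n_j\ge a_{j+1}-Kn_j^{-c}$. Hence
\[
p\,d_j/n_j\le a_j-a_{j+1}+Kn_j^{-c}.
\]
We sum over $j$ and use $a_1\le C_*+KN^{-c}$ and \eqref{eq:blocks} to get
\[
p\Lambda\le(1+\kappa)\big(C_*+KN^{-c}/\kappa\big).
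\]
The choice $\kappa=N^{-c/2}$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}(ii)]
For every $M\ge1$,
\[
\liminf_{n\to\infty}\int_0^1\P_\rho(r_n|T_n-\rho|\le M)\,d\rho=0.
\]
Otherwise Theorem~\ref{thm:sharp}(i) would apply to $(r_n/M)_{n\ge N}$ for some $p>0$ and some large $N$ (note that $r_n\to\infty$), whereas $\Lambda=\infty$ by \eqref{eq:abel}. So we can choose $k_1<k_2<\dots$ such that the integral with $n=k_i$ and $M=i$ is at most $2^{-i}$. Then $\sum_i\P_\rho(r_{k_i}|T_{k_i}-\rho|\le i)<\infty$ for almost every $\rho$, and the Borel--Cantelli lemma concludes.
\end{proof}

In the next two proofs we use that an interval of length at least $\delta$ can be cut into equal tiles whose length lies in $[\delta/2,\delta]$.

\begin{proof}[Proof of Theorem~\ref{thm:test}(i)]
Put $b_j=\log r_{2^{j+1}}+2^{3j/4}$. By monotonicity of $(r_n)$, the assumption gives $\sum_j2^{-j}b_j<\infty$. Hence there is a summable positive sequence $(w_j)$ with $2^jw_j/b_j\to\infty$. For $j\ge j_0$ define
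\[
Z_j=\Big[\sum_{i>j}w_i,\ \sum_{i\ge j}w_i\Big),\qquad \delta_j=\frac{2^{-6(j+1)}}{r_{2^{j+1}}}.
\]
Here $j_0$ is so large that $\sum_{j\ge j_0}w_j\le\lambda\wedge1$, that $\sum_{j\ge j_0}\delta_j\le\epsilon_0$, and that $\delta_j\le w_j$ for $j\ge j_0$. Then $Z_j$ is a zone of some mesh $\epsilon_j\in[\delta_j/2,\delta_j]$. Outside the zones prescribe $\alpha$ on $(-\infty,0)$ and $\beta$ elsewhere, and let $\sigma$ be the extension from Proposition~\ref{prop:zones}. Its jumps accumulate only at $0$.

For $2^j\le n<2^{j+1}$, let $T_n=\hat\theta(0)$ with $Z=Z_j$, $\nu=n$, $t=1/n$ and $\delta=1$. The right-hand side of \eqref{eq:enough} is at most $Kb_j$. By \eqref{eq:occ}, the left-hand side is at least
\[
C_*\beta^{-2}\,2^jw_j\inf_{y\in Z_j}L_1^{\rho+y}(X),
\]
and the infimum tends to $L_1^\rho(X)$. Thus \eqref{eq:enough} holds for all large $n$, almost surely on $\{L_1^\rho(X)>0\}$. Since $r_n\epsilon_j\le n^{-6}$, it follows that $\P_\rho(r_n|T_n-\rho|>n^{-6},\,L_1^\rho(X)>0)\to0$.
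\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
We interleave the zones so that each receives a prescribed share of the observations, and then use them one after another. Fix $\kappa\in(0,1]$ with $(1+\kappa)^2(C_*-\eta)<C_*$. Below, ``$N$ large'' refers to a bound depending only on $\alpha,\beta,\eta$.

\emph{The medium.} Put
\[
w_j=\frac{(1+\kappa)(d_j+4\nu_j^{3/4})}{C_*\nu_j},\qquad
\delta_0=1,\qquad \delta_j=\frac{\nu_j^{-6}}{r_{n_j}}.
\]
For $N$ large, \eqref{eq:blocks} gives $\sum_jw_j<1$. Moreover, $\delta_j\le w_j/N$ and $\sum_{j\ge1}\delta_j\le\epsilon_0$. Call the intervals $[i/N,(i+1)/N)$ that meet $[x_0-N,x_0+N]$ \emph{periods}. Cut from each period consecutive pieces of lengths $w_1/N,w_2/N,\dots$, and let $Z_j$ be the union of the $j$-th pieces. Its diameter is at most $2N+2$, so it is a zone of some mesh $\epsilon_j\in[\delta_j/2,\delta_j]$.

Fill the rest of each period with one interval of each phase so that $m$ has average $m_*$ there. This is possible because $\beta^{-2}<m_*<\alpha^{-2}$. Put $\sigma=\alpha$ outside the periods, and extend $\sigma$ by Proposition~\ref{prop:zones}. If $\cN$ is finite, $\sigma$ has finitely many jumps.

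\emph{Occupation of the zones.} We claim that for $N$ large and every $\rho$, with probability at least $1-\eta/2$,
\begin{equation}\label{eq:share}
\int_0^T\1_{Z_j}(X_s-\rho)\,ds\ge\frac{w_jT}{1+\kappa}\qquad\text{for all $j$ and all }T\in[1/2,1].
\end{equation}
Write $X_s=x_0+\tilde W_{\langle X\rangle_s}$ with a Brownian motion $\tilde W$. Then $\langle X\rangle_1\le\beta^2$ and $L_T^y(X)=L^{y-x_0}_{\langle X\rangle_T}(\tilde W)$. Put
\[
R=\sup_{s\le\beta^2}|\tilde W_s|,\qquad
\omega_N=\sup_{s\le\beta^2}\ \sup_{|y-y'|\le1/N}|L_s^y(\tilde W)-L_s^{y'}(\tilde W)|.
\]
The law of $(R,\omega_N)$ depends neither on the medium nor on $\rho$, and $\omega_N\to0$ in probability. On $\{R\le N-1\}$, the path $X-\rho$ stays within the periods. Let $\Sigma_T$ be $m_*/N$ times the sum, over all periods, of the infimum of $y\mapsto L_T^{\rho+y}(X)$ on the period. The function $m$ has average $m_*$ on every piece and on every period, so \eqref{eq:occ} gives
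\[
\int_0^T\1_{Z_j}(X_s-\rho)\,ds\ge w_j\Sigma_T
\qquad\text{and}\qquad
T\le\Sigma_T+m_*\omega_N(2R+2).
\]
This proves the claim.

\emph{The estimator.} Let $n$ belong to the $J$-th block. For $j\le J$ put $t_j=\lfloor n/\nu_j\rfloor/n\in[1/(2\nu_j),1/\nu_j]$. Then $X_{t_j},\dots,X_{\nu_jt_j}$ are among the observations. Start with $\theta_0=0$ and let $\theta_j=\hat\theta(\theta_{j-1})$, formed with $Z=Z_j$, $\nu=\nu_j$, $t=t_j$ and $\delta=\delta_{j-1}$. Set $T_n=\theta_J$.

On the event \eqref{eq:share}, the left-hand side of \eqref{eq:enough} at step $j$ is at least $d_j+4\nu_j^{3/4}$. For $N$ large,
\[
\log(\delta_{j-1}/\epsilon_j)\le d_j+6\log\nu_j+\log2\le d_j+\nu_j^{3/4},
\]
so \eqref{eq:enough} holds at every step. By induction, $|\theta_j-\rho|\le\delta_j$ for all $j\le J$, outside an event of probability at most $\eta/2+K\sum_j\nu_j^{-1/4}$. This is at most $\eta$ for $N$ large, and $\delta_J\le1/r_n$.
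\end{proof}

\section{The transition density and its basic estimates}\label{sec:kernel}

In this section the medium is arbitrary, and $(P_t)$ is the semigroup of $X$.

\begin{lemma}\label{lem:kernel}
The process $X$ has the transition density $p_t(x,y)=m(y)q_t(x,y)$, where $q_t$ is symmetric and continuous, and
\begin{align}
q_t(x,y)&\ge K^{-1}t^{-1/2}e^{-K(x-y)^2/t},\label{eq:lower}\\
q_t(x,y)+\sqrt t\,|\partial_yq_t(x,y)|+t\,|\partial_tq_t(x,y)|&\le Kt^{-1/2}e^{-(x-y)^2/(Kt)}.\label{eq:upper}
\end{align}
\end{lemma}

\begin{proof}
As a time change of Brownian motion, $X$ has the Dirichlet form $\frac12\int f'(x)^2dx$ on $L^2(m\,dx)$. The bi-Lipschitz substitution $u=\int_0^xm$ turns it into $\frac12\int a(u)g'(u)^2du$ on $L^2(du)$, where $a(u)=m(x)\in[\beta^{-2},\alpha^{-2}]$. By \citet{Aronson}, the heat kernel of such a form has two-sided Gaussian bounds whose constants depend only on the bounds for $a$. By \citet[Theorem~4]{Davies}, the upper bound carries over to $t$ times the time derivative, with changed constants. This gives \eqref{eq:lower} and the bounds on $q_t$ and $\partial_tq_t$. Finally, $\partial_y^2q_t=2m\,\partial_tq_t$. The bound on $\partial_yq_t$ therefore follows from $\sup_J|f'|\le2|J|^{-1}\sup_J|f|+|J|\sup_J|f''|$, applied on intervals $J$ of length $\sqrt t$.
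\end{proof}

We write $q_t^\rho$ for the kernel of $\sigma_\rho$. It is Borel in $\rho$, by the time change formula and continuity in $y$. For bounded Borel $u$, let $\|u\|_*$ be the supremum of $|\int_Ju|$ over all intervals $J$ of length at most one. Part (ii) of the next lemma adapts the estimate for occupation times in the supplement of \citet{BR}.

\begin{lemma}\label{lem:riemann}
\begin{itemize}
\item[(i)] For $t\le1$ and all $x$, we have $|\int q_t(x,y)u(y)\,dy|\le K\|u\|_*/\sqrt t$.
\item[(ii)] For $n\ge2$, $t\le1/n$ and a Borel set $A$, put $Q(A)=\sum_{k=1}^n\1_A(X_{kt})$ and $O(A)=t^{-1}\int_0^{nt}\1_A(X_s)\,ds$. Then
\[
\E\big[(Q(A)-O(A))^2\big]\le K\log n\ \E[Q(A)+O(A)].
\]
In particular, the left-hand sides sum to at most $Kn\log n$ over any family of disjoint sets.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), integrate by parts and use \eqref{eq:upper} and $|\int_x^yu|\le(1+|y-x|)\|u\|_*$.

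For (ii), let $\xi_k=\1_A(X_{kt})-t^{-1}\int_{(k-1)t}^{kt}\1_A(X_s)\,ds$, so that $|\xi_k|\le1$. By \eqref{eq:upper}, $\|\partial_sP_s\1_A\|_\infty\le K/s$. The Markov property gives $|\E[\xi_l\mid X_s,\,s\le kt]|\le K/(l-k)$ for $l\ge k+2$, and this bound is trivial for $l=k+1$. Hence $\E(\sum_k\xi_k)^2\le K\log n\sum_k\E|\xi_k|$.
\end{proof}

\begin{lemma}\label{lem:specht}
For $u\in[\beta^{-2},\alpha^{-2}]$,
\[
u\log(u/m_*)-u+m_*\le C_*u,
\]
with equality at both endpoints. Consequently, $\E[U\log(U/\E U)]\le C_*\E U$ for every random variable $U$ with values in this interval.
\end{lemma}

\begin{proof}
The function $\log(u/m_*)-1+m_*/u$ decreases up to $m_*$ and increases afterwards. By \eqref{eq:const}, it equals $C_*$ at both endpoints. For the consequence, take expectations and subtract $\E U\log(\E U/m_*)-\E U+m_*\ge0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:info}}\label{sec:info}

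By Lemma~\ref{lem:kernel}, the kernels of any two media satisfy
\begin{equation}\label{eq:crude}
|\log(q_t/q_t')(x,y)|\le K\big(1+(x-y)^2/t\big).
\end{equation}
Hence $I_n(B)\le Kn$ for all $n$, and we may assume that $n$ is large. We may also assume $n'\le2n$, since the general case follows by summing the errors along $n,2n,4n,\dots$. Throughout, $\nu$ stands for either $n$ or $n'$.

Partition $\R$ into \emph{cells} of length $w=n^{-2/3}$. A cell is \emph{central} if it meets $[x_0-\log n,x_0+\log n]$. There are $M\le Kn^{2/3}\log n$ central cells. The event $G$ that the whole path stays in central cells satisfies
\[
\P(G^c)\le2e^{-(\log n)^2/(2\beta^2)}\le K/n .
\]

\subsection{Revealing the medium at a coarse scale}

Choose $c_0>0$ so small that \eqref{eq:lower} gives $q^\rho_{1/\nu}(x,y)\ge n^{5/12}/K$ whenever $n(x-y)^2\le4c_0\log n$. Two central cells, possibly equal, are \emph{close} if their distance is at most $(c_0\log n/n)^{1/2}$. By \eqref{eq:upper} and symmetry, both spatial derivatives of $q^\rho_{1/\nu}$ are bounded by $Kn$. So on the product of two close cells, $\log q^\rho_{1/\nu}$ oscillates by at most $Kwn^{7/12}=Kn^{-1/12}$.

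Let $V=V(\rho)$ be the list of the following integers:
\begin{itemize}
\item $\lfloor n\log q^\rho_{1/\nu}(x,y)\rfloor$, for $\nu\in\{n,n'\}$ and the midpoints $x,y$ of each pair of close cells;
\item $\lfloor n\log m_\rho(J)\rfloor$ for each central cell $J$, where $m_\rho(J)=\int_Jm_\rho$.
\end{itemize}
The list has at most $KMn^{1/6}\sqrt{\log n}$ entries, each with at most $Kn\log n$ possible values. Thus $H(V)\le Kn^{5/6}(\log n)^3$.

If $V(\rho)=V(\rho')$, then $|\log(q^\rho_{1/\nu}/q^{\rho'}_{1/\nu})|\le\Delta$. Here $\Delta(x,y)=Kn^{-1/12}$ if $x,y$ lie in close cells, and $\Delta$ is the right-hand side of \eqref{eq:crude} otherwise. By \eqref{eq:upper} and the bound on $\P(G^c)$, two consecutive observations fail to lie in close cells with probability at most $Kn^{-c}$. The Cauchy--Schwarz inequality then gives
\[
\E\,\Delta(X_{(k-1)/\nu},X_{k/\nu})\le Kn^{-c}.
\]

Put $U=(B,V)$, let $\pi_U$ be the conditional law of $\rho$ given $U$, and define
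\[
\Phi_\rho(y_1,\dots,y_\nu)=\log\frac{\prod_km_\rho(y_k)}{\int\prod_km_{\rho'}(y_k)\,\pi_{U(\rho)}(d\rho')}.
\]
This function is symmetric, and changing one argument changes it by at most $2\log h$. The quantity $I(\rho;\X_\nu\mid U)$ is the expectation of the same expression with the full likelihoods in place of the products. The two expressions differ by at most $\sum_k\Delta(X_{(k-1)/\nu},X_{k/\nu})$. Moreover, $I_\nu(B)-I(\rho;\X_\nu\mid U)=I(V;\X_\nu\mid B)$ lies in $[0,H(V)]$. Therefore
\begin{equation}\label{eq:step1}
|I_\nu(B)-\E\,\Phi_\rho(\X_\nu)|\le Kn^{1-c}.
\end{equation}

\subsection{Resampling within the cells}

Fix $\rho$. Let $\mu_{\rho,J}$ be the law on the cell $J$ with density $m_\rho/m_\rho(J)$. For a function $g$ on $\R^\nu$, let $R_kg$ be its average in the $k$-th argument with respect to $\mu_{\rho,J}$, where $J$ is the cell containing that argument. Suppose that $g$ is bounded and oscillates by at most $2\log h$ in its $k$-th argument. We claim that
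\begin{equation}\label{eq:resample}
|\E_\rho(g-R_kg)(\X_\nu)|\le Kw\sqrt n .
\end{equation}
Indeed, the density of $\X_\nu$ depends on $x_k$ only through $m_\rho(x_k)\varphi(x_k)$, where
\[
\varphi(y)=q^\rho_{1/\nu}(x_{k-1},y)\,q^\rho_{1/\nu}(y,x_{k+1})
\]
and the second factor is absent if $k=\nu$. The function $g-R_kg$ is bounded by $2\log h$, and its integral against $m_\rho(x_k)\,dx_k$ vanishes on every cell. On each cell we may therefore subtract a value of $\varphi$. This bounds the integral over $x_k$ by $Kw\int|\varphi'(y)|\,dy$. Integrating over the remaining variables and using \eqref{eq:upper} gives \eqref{eq:resample}.

We apply \eqref{eq:resample} to $g=R_{k-1}\cdots R_1\Phi_\rho$ and sum over $k$. The function $\Psi_\rho=R_\nu\cdots R_1\Phi_\rho$ depends only on how many arguments fall into each cell. Writing $Q^\nu=(Q_J^\nu)_J$ for the cell counts of $\X_\nu$, we obtain
\begin{equation}\label{eq:step2}
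|\E\,\Phi_\rho(\X_\nu)-\E\,\Psi_\rho(Q^\nu)|\le Kn^{5/6}.
\end{equation}
Moving one argument at a time shows that any two count vectors with total $\nu$ satisfy
\begin{equation}\label{eq:lip}
|\Psi_\rho(Q)-\Psi_\rho(\tilde Q)|\le\|Q-\tilde Q\|_1\log h .
\end{equation}

\subsection{One independent sequence for both sample sizes}

Let $\tau=Q^n/n$ if all coordinates of $\X_n$ lie in central cells, and let $\tau$ be the point mass at a fixed central cell otherwise. Then $H(\tau)\le M\log(n+1)$. Given $(\rho,X)$, let $Y_1,Y_2,\dots$ be independent with law $\sum_J\tau_J\mu_{\rho,J}$. Let $\tilde Q^\nu$ be the cell counts of $\mathbf Y_\nu=(Y_1,\dots,Y_\nu)$. Then $\E\,\Phi_\rho(\mathbf Y_\nu)=\E\,\Psi_\rho(\tilde Q^\nu)$.

The vector $\tilde Q^\nu$ is conditionally multinomial, so $\E\|\tilde Q^\nu-\nu\tau\|_1\le\sqrt{M\nu}$. By Lemma~\ref{lem:riemann}(ii) and the Cauchy--Schwarz inequality,
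\[
\E\sum_{J\text{ central}}\Big|\frac{Q_J^\nu}{\nu}-\int_0^1\1_J(X_s)\,ds\Big|\le K\sqrt{\frac{M\log n}{n}}
\]
for both $\nu=n$ and $\nu=n'$. Treating $G^c$ separately, we get $\E\|Q^\nu-\tilde Q^\nu\|_1\le Kn^{5/6}\log n$. Together with \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:lip}, this gives
\begin{equation}\label{eq:step3}
|I_\nu(B)-\E\,\Phi_\rho(\mathbf Y_\nu)|\le Kn^{1-c}.
\end{equation}

Now put $\mathcal I_k=I(\rho;\mathbf Y_k\mid U,\tau)$. Define $\Phi'_\rho$ like $\Phi_\rho$, with each $m_\rho(y)$ replaced by $m_\rho(y)/m_\rho(J)$ for $y\in J$, and likewise for $\rho'$. Parameters with the same value of $V$ give each central cell the same mass up to a factor $e^{1/n}$. Hence $|\Phi_\rho-\Phi'_\rho|(\mathbf Y_\nu)\le2$.

Let $\pi_{U,\tau}$ be the conditional law of $\rho$ given $(U,\tau)$. The difference $\E\,\Phi'_\rho(\mathbf Y_\nu)-\mathcal I_\nu$ is the expected Kullback--Leibler divergence between the mixtures of $(\sum_J\tau_J\mu_{\rho',J})^{\otimes\nu}$ over $\rho'\sim\pi_{U,\tau}$ and over $\rho'\sim\pi_U$. By the data processing inequality, it lies between $0$ and
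\[
\E\,\mathrm{KL}(\pi_{U,\tau},\pi_U)=I(\rho;\tau\mid U)\le H(\tau).
\]
With \eqref{eq:step3}, we arrive at
\begin{equation}\label{eq:step4}
|I_\nu(B)-\mathcal I_\nu|\le Kn^{1-c},\qquad\nu\in\{n,n'\}.
\end{equation}

\subsection{Completing the proof}

The $Y_k$ are independent and identically distributed given $(\rho,U,\tau)$. Therefore
\[
\mathcal I_k-\mathcal I_{k-1}=\mathcal I_1-I(\mathbf Y_{k-1};Y_k\mid U,\tau),
\]
which is nonincreasing in $k$ by exchangeability. It follows that $\mathcal I_{n'}/n'\le\mathcal I_n/n\le\mathcal I_1$.

It remains to bound $\mathcal I_1$. Condition on $(U,\tau)$. Then the cell $J$ of $Y_1$ is independent of $\rho$, and we condition on it as well. Put $\bar m=\int m_{\rho'}\,\pi_{U,\tau}(d\rho')$. Mutual information is at most the mean divergence from any fixed law, and we take the law with density $\bar m/\bar m(J)$ on $J$. Since $|\log(m_{\rho'}(J)/\bar m(J))|\le1/n$ and $|\log(m_{\rho'}/\bar m)|\le\log h$, this mean divergence is at most
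\[
\frac1{\bar m(J)}\int_J\int m_{\rho'}(y)\log\frac{m_{\rho'}(y)}{\bar m(y)}\,\pi_{U,\tau}(d\rho')\,dy+\frac Kn\ \le\ C_*+\frac Kn ,
\]
by Lemma~\ref{lem:specht}. Both assertions now follow from \eqref{eq:step4}.\qed

\section{Proof of Proposition~\ref{prop:zones}}\label{sec:zones}

Let $g$ be the $1$-periodic function that equals $\alpha^{-2}$ on $[0,v)$ and $\beta^{-2}$ on $[v,1)$, with $v$ chosen so that $\int_0^1g=m_*$. Let $\epsilon_j$ be the mesh of $Z_j$. On each tile of $Z_j$ we set
\[
m(y)=g(y/\epsilon_j+\vartheta),
\]
with an offset $\vartheta\in[0,1)$ that depends on the tile. Whatever the offsets, $m$ has average $m_*$ on each tile and at most two jumps inside it. Put $f_j=(m-m_*)\1_{Z_j}$. We first choose the offsets so that $m$ is nearly uncorrelated with the translates of every $f_j$.

\begin{lemma}\label{lem:offsets}
If $\epsilon_0$ is small enough, the offsets can be chosen such that
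\[
\|m\,f_j(\cdot-z)\|_*\le K\epsilon_j^{1/3}\qquad\text{for all $j$ and all }\epsilon_j\le|z|\le1.
\]
\end{lemma}

\begin{proof}
Take the offsets independent and uniform. Fix $j$, write $\epsilon=\epsilon_j$, and condition on the offsets of all other zones. For $\epsilon\le|z|\le1$ and an interval $J$ of length at most one, put
\[
\zeta(z,J)=\int_Jm(y)f_j(y-z)\,dy.
\]
If $y-z$ lies in a tile of $Z_j$, then $y$ does not lie in that tile. So $m(y)$ is independent of the centered variable $f_j(y-z)$, and $\E\,\zeta(z,J)=0$. Moreover, $\zeta(z,J)$ depends on at most $K/\epsilon$ offsets, each of which can change it by at most $K\epsilon$. The bounded differences inequality \citep{McD} gives
\[
\P\big(|\zeta(z,J)|>\epsilon^{1/3}\big)\le2\exp(-c\,\epsilon^{-1/3}).
\]

The function $f_j$ has at most $K/\epsilon$ jumps per unit length. Hence $\zeta$ is $(K/\epsilon)$-Lipschitz in $z$ and in the endpoints of $J$. It vanishes unless $J$ is within distance one of $Z_j$. As $Z_j$ has diameter at most $1/\epsilon$, the remaining pairs $(z,J)$ have an $\epsilon^2$-net with at most $K\epsilon^{-7}$ elements. The claim for the index $j$ therefore fails with probability at most $K\epsilon^{-7}\exp(-c\,\epsilon^{-1/3})$, which is at most $\epsilon$ if $\epsilon_0$ is small. These probabilities sum to at most $\epsilon_0<1$.
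\end{proof}

Fix such offsets, and drop the index $j$. Define
\[
\psi=\1_Z\log\frac m{m_*},\qquad
S(\theta)=\sum_{k=1}^\nu\psi(X_{kt}-\theta),\qquad
\Gamma=[0,1]\cap\frac\epsilon\nu\mathbb Z .
\]
Let $\hat\theta(\theta_0)$ be the least maximizer of $S$ on $\Gamma\cap[\theta_0-2\delta,\theta_0+2\delta]$. By the definition of $\psi$ and the equality case of Lemma~\ref{lem:specht},
\begin{equation}\label{eq:ident}
e^\psi=1+f/m_*\qquad\text{and}\qquad m\,(\psi-C_*\1_Z)=f.
\end{equation}

\paragraph*{Wrong candidates}
Let $\theta\in\Gamma$ with $\epsilon<|\theta-\rho|\le3\delta$. There are at most $7\nu\delta/\epsilon$ such points. By \eqref{eq:ident}, Lemma~\ref{lem:riemann}(i) and Lemma~\ref{lem:offsets},
\begin{align*}
\E_\rho\big[e^{\psi(X_{kt}-\theta)}\mid X_{(k-1)t}=x\big]
&=1+\frac1{m_*}\int q_t^\rho(x,y)\,m(y-\rho)f(y-\theta)\,dy\\
&\le1+K\epsilon^{1/3}\sqrt\nu\ \le\ 1+K/\nu .
\end{align*}
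Thus $\E_\rho e^{S(\theta)}\le K$. By Markov's inequality, with probability at least $1-K/\nu$, all these points satisfy
\begin{equation}\label{eq:wrong}
S(\theta)<\log(\delta/\epsilon)+2\log\nu .
\end{equation}

\paragraph*{The right candidate}
Choose $\theta^*\in\Gamma$ with $|\theta^*-\rho|\le\epsilon/\nu$, and put $u(y)=\psi(y-\theta^*)-C_*\1_Z(y-\rho)$. By \eqref{eq:ident},
\[
m_\rho(y)u(y)=f(y-\rho)+m_\rho(y)\big(\psi(y-\theta^*)-\psi(y-\rho)\big).
\]
The function $f$ integrates to zero over each tile, and $\psi$ has at most $K/\epsilon$ jumps per unit length. Hence $\|m_\rho u\|_*\le K\epsilon+K/\nu\le K/\nu$, and Lemma~\ref{lem:riemann}(i) gives $\|P_tu\|_\infty\le K/\sqrt\nu$. So $\sum_ku(X_{kt})$ is a martingale with bounded increments plus a term bounded by $K\sqrt\nu$. Its second moment is at most $K\nu$. With Lemma~\ref{lem:riemann}(ii) we obtain
\[
\E_\rho\Big[\Big(S(\theta^*)-\frac{C_*}t\int_0^{\nu t}\1_Z(X_s-\rho)\,ds\Big)^2\Big]\le K\nu\log\nu .
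\]
By Chebyshev's inequality, this difference is at most $\nu^{3/4}$ in absolute value with probability at least $1-K\nu^{-1/4}$.

On the intersection of the two events, \eqref{eq:enough} implies $S(\theta^*)\ge\log(\delta/\epsilon)+2\nu^{3/4}$, which exceeds the bound in \eqref{eq:wrong}. If $|\theta_0-\rho|\le\delta$, then the set over which $S$ is maximized contains $\theta^*$ and lies within $3\delta$ of $\rho$. Hence $|\hat\theta(\theta_0)-\rho|\le\epsilon$.\qed

\section{Proof of Theorem~\ref{thm:mle}}\label{sec:mle}

The proof compares transition densities directly and then uses upper brackets for the likelihood ratio, in the spirit of \citet{WS}. Put $\chi_t(x)=t^{-1/2}e^{-|x|/\sqrt t}$.

\begin{lemma}\label{lem:compare}
Let $p_t,p_t'$ be the transition densities of two media.
\begin{itemize}
\item[(i)] If the media agree outside a Borel set $E$, then $|p_t-p_t'|\le b_E$, where
\[
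b_E(x,y)=K\1_E(y)\chi_t(x-y)+K\int_E\chi_t(x-z)\chi_t(z-y)\,dz .
\]
Moreover, $\bar b_E(x):=\int b_E(x,y)\,dy\le K\int_E\chi_t(x-z)\,dz$.
\item[(ii)] If both media are two-phase and differ exactly on $D$, then
\[
\mathcal H(x):=\int\big(\sqrt{p_t(x,y)}-\sqrt{p_t'(x,y)}\big)^2dy\ \ge\ \frac c{\sqrt t}\,\big|D\cap[x-\sqrt t,x+\sqrt t]\big| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $a>0$, the function $G_a(x,\cdot)=\int_0^\infty e^{-at}q_t(x,\cdot)\,dt$ is the $H^1$ solution of $amG-\frac12\partial^2G=\delta_x$. Testing the equation for each medium against the solution for the other gives
\[
(G_a-G'_a)(x,y)=a\int G_a(x,z)\,(m'-m)(z)\,G'_a(z,y)\,dz.
\]
By uniqueness of Laplace transforms,
\[
\int_0^t(q_s-q_s')(x,y)\,ds=t\int_0^1\!\int_Eq_{tu}(x,z)\,(m'-m)(z)\,q'_{t(1-u)}(z,y)\,dz\,du .
\]
We differentiate in $t$, using \eqref{eq:upper} and $\int_0^1(u(1-u))^{-1/2}du<\infty$. This gives $|q_t-q_t'|(x,y)\le K\int_E\chi_t(x-z)\chi_t(z-y)\,dz$. The claim follows from $|p_t-p_t'|\le|m-m'|q_t+m'|q_t-q_t'|$.

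(ii) By scaling and translation, let $t=1$ and $x=0$. If the claim fails, there is a sequence of pairs of media with $\mathcal H_i(0)<|D_i\cap[-1,1]|/i$. By Lemma~\ref{lem:kernel}, along a subsequence the two kernels $q_1(0,\cdot)$ and $q_1'(0,\cdot)$ converge locally uniformly to positive continuous functions. As $\mathcal H_i(0)\to0$, the ratio $m_i/m_i'$ converges locally in measure to a continuous function. This limit takes values in $\{1/h,1,h\}$, so it is constant.

If the constant is $h$ or $1/h$, then one medium tends to $\alpha$ and the other to $\beta$, locally in measure. By (i), the densities converge to two different Gaussian densities, which contradicts $\mathcal H_i(0)\to0$. If the constant is $1$, the two kernels have the same limit. On $D_i\cap[-1,1]$ the densities are then bounded below, and their ratio is uniformly close to $h$ or $1/h$. Hence $\mathcal H_i(0)\ge c|D_i\cap[-1,1]|$ for large $i$, again a contradiction.
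\end{proof}

From now on $t=1/n$. Put $D_\theta=\{x:\sigma(x-\theta)\ne\sigma(x)\}$, so that $D_\theta\subset F^{|\theta|}$ and $|D_{-\theta}|=|D_\theta|$. Let $p^\theta$ be the transition density for the parameter $\rho+\theta$.

\paragraph*{The lower bound}
Apply Lemma~\ref{lem:compare}(i) with $E=\rho+D_\theta$. The density of $X_{k/n}$ is at most $K\sqrt{n/k}$. So the total variation distance between the laws of $\X_n$ under $\rho$ and $\rho+\theta$ is at most
\[
\sum_{k=0}^{n-1}\E_\rho\,\bar b_E(X_{k/n})\le Kn|E|\le KA_0n|\theta|^\gamma .
\]
Cut $[0,1]$ into intervals of equal length $l_n$ with $\delta_n/l_n\to0$ and $nl_n^\gamma\to0$. On each interval, replace $\P_\rho$ by the law at the left endpoint. This gives
\[
\int_0^1\P_\rho(|T_n-\rho|\le\delta_n)\,d\rho\le2\delta_n/l_n+KA_0nl_n^\gamma\longrightarrow0.
\]

\paragraph*{Counting observations}
Fix $\rho$ and $\delta\in(0,1)$. Let $\Omega(\delta)$ be the event that $L_1^y(X)\le1/\delta$ for all $y$ and $L_1^y(X)\ge\delta$ for all $y\in\rho+F^{2\delta}$. These events increase to $\Omega_\rho$ as $\delta\downarrow0$, so it suffices to prove \eqref{eq:mle} on $\Omega(\delta)$. The constants $c_1,c_2,K_2$ below may depend on $\delta$ and $\sigma$. First,
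\begin{equation}\label{eq:sep}
|D_\theta\cap F^\delta|\ge c_1|\theta|^\gamma,\qquad|\theta|\le1 .
\end{equation}
For $|\theta|\le\delta$ this is \eqref{eq:dim}. For $\delta\le|\theta|\le1$, the left-hand side is continuous in $\theta$. It is also positive: near $\min F$ if $\theta>0$, and near $\max F$ if $\theta<0$, the function $\sigma(\cdot-\theta)$ is constant while $\sigma$ is not almost everywhere constant.

Partition $\R$ into intervals $J$ of length $n^{-1/2}$. Put $Q_J=\#\{0\le k<n:X_{k/n}\in J\}$ and $O_J=n\int_0^1\1_J(X_s)\,ds$. By Lemma~\ref{lem:riemann}(ii) and \eqref{eq:upper}, $\E(Q_J-O_J)^2\le K\sqrt n\log n$. For deterministic summable weights $a_J\ge0$, the inequalities of Minkowski and Chebyshev give
\begin{equation}\label{eq:weights}
\P_\rho\Big(\Big|\sum_Ja_J(Q_J-O_J)\Big|>n^{1/3}\sum_Ja_J\Big)\le Kn^{-1/6}\log n .
\end{equation}
On $\Omega(\delta)$ and for large $n$, \eqref{eq:occ} gives $O_J\le\sqrt n/(\alpha^2\delta)$ for all $J$, and $O_J\ge\sqrt n\,\delta/\beta^2$ if $J$ meets $\rho+F^\delta$.

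\paragraph*{One bracket}
Fix $0<|\theta|\le1$ and $\eta\in(0,1)$, and put $E=\rho+\theta+F^{\eta|\theta|}$. By Lemma~\ref{lem:compare}(i),
\[
p^{\theta'}\le p^\theta+b_E\qquad\text{whenever }|\theta'-\theta|\le\eta|\theta|.
\]
Let $\mathcal H$ refer to the pair $p^0,p^\theta$. The function $\phi=\sqrt{p^\theta+b_E}-\sqrt{p^\theta}$ satisfies $\phi^2\le b_E$ and $\phi\sqrt{p^\theta}\le b_E/2$. Hence
\[
\int\sqrt{p^0(p^\theta+b_E)}\,dy
=1-\frac{\mathcal H}2+\int\big(\sqrt{p^0}-\sqrt{p^\theta}\big)\phi\,dy+\int\phi\sqrt{p^\theta}\,dy
\le1-\frac{\mathcal H}4+\frac32\bar b_E .
\]
It follows that $\E_\rho[\Pi^{1/2}e^\Xi]\le1$, where
\[
\Pi=\prod_{k=1}^n\frac{p^\theta+b_E}{p^0}(X_{(k-1)/n},X_{k/n}),\qquad
\Xi=\sum_{k=0}^{n-1}\Big(\frac14\mathcal H-\frac32\bar b_E\Big)(X_{k/n}).
\]

We apply \eqref{eq:weights} to two families of weights:
\[
a_J=\sqrt n\,\big|J\cap\big(\rho+(D_\theta\cap F^\delta)\big)\big|
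\qquad\text{and}\qquad
a_J'=\int_E\sup_{x\in J}\chi_t(x-z)\,dz .
\]
By Lemma~\ref{lem:compare}, $\mathcal H\ge ca_J$ and $\bar b_E\le Ka_J'$ on $J$. By \eqref{eq:sep} and \eqref{eq:dim}, $\sum_Ja_J\ge c_1\sqrt n|\theta|^\gamma$ and $\sum_Ja_J'\le KA_0\sqrt n(\eta|\theta|)^\gamma$. So for large $n$, on $\Omega(\delta)$ and outside the two exceptional events,
\[
\Xi\ge(2c_2-K_2\eta^\gamma)\,n|\theta|^\gamma .
\]
Fix $\eta$ with $K_2\eta^\gamma\le c_2$. Markov's inequality yields
\begin{equation}\label{eq:bracket}
\P_\rho\big(\Pi\ge e^{-1},\,\Omega(\delta)\big)\le\exp\big(\tfrac12-c_2n|\theta|^\gamma\big)+Kn^{-1/6}\log n .
\end{equation}

\paragraph*{Slicing}
The set $\{Mn^{-1/\gamma}\le|\theta'|\le1\}$ is covered by the brackets around those points $\theta=\pm Mn^{-1/\gamma}(1+\eta)^i$, $i\ge0$, that satisfy $|\theta|\le1$. There are $O(\log n)$ of them. Summing \eqref{eq:bracket}, the probability in \eqref{eq:mle} with $\Omega(\delta)$ in place of $\Omega_\rho$ is at most
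\[
2\sum_{i\ge0}\exp\big(\tfrac12-c_2M^\gamma(1+\eta)^{i\gamma}\big)+o(1)
\]
as $n\to\infty$. The sum tends to zero as $M\to\infty$.\qed

\paragraph*{The Cantor medium}
We check \eqref{eq:dim} for the example after Theorem~\ref{thm:mle}, with $\gamma=1-\log2/\log3$. Let $3^{-k-1}<\delta\le3^{-k}$. The Cantor set $F$ is covered by $2^k$ intervals of length $3^{-k}$, so $|F^\delta|\le3(2/3)^k$. Let $y$ be the right endpoint of one of the $2^{k-1}$ gaps of generation $k$, or $y=0$ if $k=0$. Then $\sigma(\cdot-\delta)$ is constant on $(y,y+3^{-k-1})$. This interval contains gaps of generations $k+2$ and $k+3$, and one of them carries the other phase. Hence $|D_\delta|\ge2^{k-1}3^{-k-3}$. Since $(2/3)^k=3^{-k\gamma}$, both conditions follow.

\begin{thebibliography}{99}

\bibitem[Albanese et~al.(1996)]{ABELS}
Albanese, A., Bl\"omer, J., Edmonds, J., Luby, M. and Sudan, M. (1996). Priority encoding transmission. \emph{IEEE Trans. Inform. Theory} \textbf{42} 1737--1744.

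\bibitem[Aronson(1967)]{Aronson}
Aronson, D.~G. (1967). Bounds for the fundamental solution of a parabolic equation. \emph{Bull. Amer. Math. Soc.} \textbf{73} 890--896.

\bibitem[Beckert and McFadden(2010)]{BM}
Beckert, W. and McFadden, D.~L. (2010). Maximal uniform convergence rates in parametric estimation problems. \emph{Econometric Theory} \textbf{26} 469--500.

\bibitem[Brutsche et~al.(2026)]{BHR}
Brutsche, J., Hahn, S. and Rohde, A. (2026). Self-organized regime switching in null-recurrent dynamics. arXiv:2604.25368.

\bibitem[Brutsche and Rohde(2025)]{BR}
Brutsche, J. and Rohde, A. (2025). The level of self-organized criticality in oscillating Brownian motion: $n$-consistency and stable Poisson-type convergence of the MLE. arXiv:2503.07022.

\bibitem[Compton and Valiant(2025)]{CV}
Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

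\bibitem[Cover and Thomas(2006)]{CT}
Cover, T.~M. and Thomas, J.~A. (2006). \emph{Elements of Information Theory}, 2nd ed. Wiley.

\bibitem[Davies(1997)]{Davies}
Davies, E.~B. (1997). Non-Gaussian aspects of heat kernel behaviour. \emph{J. London Math. Soc.} \textbf{55} 105--125.

\bibitem[Davis(1980)]{Davis}
Davis, M.~H.~A. (1980). Capacity and cutoff rate for Poisson-type channels. \emph{IEEE Trans. Inform. Theory} \textbf{26} 710--715.

\bibitem[Ibragimov and Has'minskii(1981)]{IH}
Ibragimov, I.~A. and Has'minskii, R.~Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

\bibitem[Kabanov(1978)]{Kabanov}
Kabanov, Yu.~M. (1978). The capacity of a channel of the Poisson type. \emph{Theory Probab. Appl.} \textbf{23} 143--147.

\bibitem[Karatzas and Shreve(1991)]{KS}
Karatzas, I. and Shreve, S.~E. (1991). \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer.

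\bibitem[Keilson and Wellner(1978)]{KW}
Keilson, J. and Wellner, J.~A. (1978). Oscillating Brownian motion. \emph{J. Appl. Probab.} \textbf{15} 300--310.

\bibitem[Lejay and Pigato(2018)]{LP}
Lejay, A. and Pigato, P. (2018). Statistical estimation of the oscillating Brownian motion. \emph{Bernoulli} \textbf{24} 3568--3602.

\bibitem[McDiarmid(1989)]{McD}
McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics, 1989} 148--188. Cambridge Univ. Press.

\bibitem[Revuz and Yor(1999)]{RY}
Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.

\bibitem[Specht(1960)]{Specht}
Specht, W. (1960). Zur Theorie der elementaren Mittel. \emph{Math. Z.} \textbf{74} 91--98.

\bibitem[Wong and Shen(1995)]{WS}
Wong, W.~H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} \textbf{23} 339--362.

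\bibitem[Yeung and Zhang(1999)]{YZ}
Yeung, R.~W. and Zhang, Z. (1999). On symmetrical multilevel diversity coding. \emph{IEEE Trans. Inform. Theory} \textbf{45} 609--621.

\end{thebibliography}
\end{document}
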